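\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\QC}{\hat{\bm{\Sigma}}}
\newcommand{\Th}{\bm{\Theta}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bC}{\bm{C}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bK}{\bm{K}}
\newcommand{\bJ}{\bm{J}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bI}{\bm{I}}
\newcommand{\Lap}{\bm{\Delta}}
\newcommand{\bpsi}{\bm{\psi}}

\title{When does Bayesian covariance localization localize?\\
A phase transition in three dimensions}
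\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Covariance localization is meant to remove spurious correlations between distant points.
Webber and Morzfeld proposed a Bayesian form of localization, the ``quadratically constrained'' (QC) estimator, which penalizes \emph{conditional} correlations according to distance.
We ask whether the correlations that it produces decay with distance.
On large grids in one or two spatial dimensions they do, but in three dimensions they need not.
There are three main findings:
(i) the QC estimator can make \emph{every} pair of grid points strongly correlated, although the true correlations have short range, and this is possible exactly when the spatial dimension is at least three and the reciprocal of the penalty has a finite second moment;
(ii) in three or more dimensions, a power-law penalty with summable reciprocal is guaranteed to localize if and only if its exponent is at most four, so steeper penalties are less safe;
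(iii) for nearest-neighbor penalties, the transition occurs at an explicit threshold determined by P\'olya's return probability.
No stationarity is imposed on the estimator, and the ensemble size only needs to grow faster than the logarithm of the number of variables.
\end{abstract}

\section{Introduction}

This paper examines the long-range behavior of a Bayesian covariance estimator.
The motivation comes from numerical weather prediction (NWP), where the covariance of $d$ variables on a spatial grid must be estimated from $n \ll d$ forecasts.
The sample covariance then contains spurious correlations between distant points.
The standard remedy, called localization, is to take a Schur product with a matrix whose entries decay with distance \cite{HM01,GC99}.

Webber and Morzfeld \cite{WM23} showed that the Schur product estimator is not the maximum a posteriori (MAP) estimator for any smooth prior.
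As a Bayesian counterpart, they introduced the ``quadratically constrained'' (QC) prior, which penalizes the squared entries of the precision matrix.
They showed that its MAP estimator approaches a Schur product estimator when the penalty strength tends to infinity and $d$ is fixed.
They also suggested that penalizing conditional correlations is the more efficient way to estimate a covariance matrix.

Both sides of this comparison have a literature.
Schur product estimators have high-dimensional error bounds \cite{FB07,BL08}, now also on multidimensional grids \cite{SCQ26}, and they remain hard to beat in experiments \cite{GML25}.
Quadratic penalties on the precision matrix are known in statistics as ridge penalties \cite{WP16,W19}, and precision matrices with prescribed sparsity \cite{D72} are being used in ensemble Kalman filters \cite{DMRGA26}.
The work closest to ours concerns \emph{stationary} spectral estimation, where maximum entropy spectra can have a singular part in three dimensions \cite{K81,LM82,RKL18}; we review it in section~\ref{sec:stationary}.
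We know of no analysis of the spatial decay of the QC estimator, at finite penalty strength, on a large grid.

We therefore ask: ``\emph{Does a penalty on distant conditional correlations produce an estimate whose correlations decay with distance?}''

The answer depends on the spatial dimension $m$ and on the growth of the penalty.
Our first result is an exact criterion for spurious long-range order (Theorem~\ref{thm:order}).
It applies, for example, to three-dimensional grids and penalties that grow exponentially or become infinite beyond a cutoff.
If such a penalty is mild at short distances and the field is smooth, then \emph{all} the estimated correlations exceed $3/4$, however large the domain.
The estimate is then much less accurate than the raw sample covariance.

Our second result identifies the safe power laws (Theorem~\ref{thm:power}).
In three dimensions, the penalty $|i-j|^p$ with $3 < p \le 4$ always gives correlations that decay like $|i-j|^{-p}$.
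No exponent $p>4$ has this property.

Our third result locates the transition exactly for nearest-neighbor penalties (Theorem~\ref{thm:polya}).
For a fixed prior of this type in three dimensions, it occurs when the true correlation between neighbors reaches $0.3405\ldots$, the return probability of the simple random walk.

Section~\ref{sec:review} recalls the QC estimator.
Section~\ref{sec:main} states the general results, and section~\ref{sec:example} treats the nearest-neighbor case.
Section~\ref{sec:proofs} contains the proofs, and section~\ref{sec:conclusions} concludes.

Matrices and vectors are bold, and $\circ$ is the Schur product.
We write $\lVert \cdot \rVert$ and $\lVert \cdot \rVert_{\rm F}$ for the spectral and Frobenius norms, and $\succeq$ for the positive semidefinite order.
Lattice points have Euclidean norm $|z|$ and $\ell^1$ norm $|z|_1$, and $i \sim j$ means that $i$ and $j$ are nearest neighbors.
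Sums over $\{i,j\}$ or $i \sim j$ count each unordered pair of distinct points once.
The symbol $\int \cdot \, d\xi$ denotes the average over $[-\pi,\pi]^m$.

\section{A short review of the QC estimator}
\label{sec:review}

Let $\bS = n^{-1} \sum_{a=1}^n \bm{x}_a \bm{x}_a^T$ be the sample covariance of independent draws $\bm{x}_a \sim \mathcal{N}(\bm{0},\Sig)$.
Let $\Th$ be symmetric, with $\Th_{ii} = 0$ and $\Th_{ij} \in (0,\infty]$ for $i \ne j$.
The QC estimator \cite{WM23} is
\begin{equation}
\label{eq:map}
    \QC = \operatorname*{arg\,max}_{\bm{X} \succ \bm{0}}
    \Bigl\{ \log \det \bm{X}^{-1} - \tr(\bS \bm{X}^{-1}) - \frac{1}{2n} \sum_{i,j} \Th_{ij} (\bm{X}^{-1})_{ij}^2 \Bigr\},
\end{equation}
where an infinite penalty forces the corresponding precision entry to vanish.
It is the unique positive definite solution of
\begin{equation}
\label{eq:qc}
    \QC_{ii} = \bS_{ii}, \qquad
    (\QC^{-1})_{ij} = \frac{n}{\Th_{ij}} (\QC_{ij} - \bS_{ij}) \quad (i \ne j).
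\end{equation}

\subsection{The estimator as a network}

Let $\bC$ and $\bR$ be the correlation matrices of $\QC$ and $\bS$, and put $\bK = \bC^{-1}$.
Then \eqref{eq:qc} becomes
\begin{equation}
\label{eq:network}
    \bC_{ii} = 1, \qquad
    \bJ_{ij} := -\bK_{ij} = c_{ij} (\bR_{ij} - \bC_{ij}) \quad (i \ne j),
\end{equation}
with weights $c_{ij} = n \bS_{ii} \bS_{jj} / \Th_{ij}$.
The Schur product estimator that \cite{WM23} associates with $\QC$ is $\bm{L} \circ \bS$, where $\bm{L}_{ii} = 1$ and $\bm{L}_{ij} = c_{ij}/(1+c_{ij})$.

We call the numbers $\bJ_{ij}$ couplings.
A coupling is positive where the estimate falls short of the sample correlation and negative where it overshoots.
When all penalties are large, the couplings are too weak to cause trouble.
Indeed, $\bK_{ii} \ge 1$ and $|\bJ_{ij}| \le 2c_{ij}$, so $\max_i \sum_{j \ne i} c_{ij} \le 1/4$ implies $\lVert \bC \rVert \le 2$ by Gershgorin's theorem.
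Practical localization matrices, however, have entries close to one near the diagonal, and these correspond to large weights.

\subsection{What is known for stationary fields}
\label{sec:stationary}

If the estimate is required to be stationary on $\Z^m$, then \eqref{eq:map} turns into a problem about one spectral measure.
When finitely many lags are matched exactly, this is maximum entropy spectral estimation, whose solution can have a singular part for $m \ge 3$ \cite{K81,LM82}.
Ringh, Karlsson and Lindquist \cite{RKL18} treat a quadratic penalty on finitely many lags.
They describe the singular part and give a strong-penalty condition that excludes it.
The underlying mechanism is condensation in the spherical model of Berlin and Kac \cite{BK52}, and its absence for $m \le 2$ is in the spirit of the Mermin--Wagner theorem \cite{MW66}.
Related work in physics shows that spin systems with prescribed positive couplings order on graphs that are transient on average \cite{BCV99}, and that weak long-range negative couplings can remove a critical point \cite{CEKNT96}.

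These results do not cover the QC estimator.
That estimator fits a separate parameter to every pair of points, using a noisy matrix of rank at most $n$, so the Fourier transform does not diagonalize the problem.
Its couplings are unknown, have both signs, and may have infinite range.
Moreover, the thresholds in section~\ref{sec:main} concern the tail of the penalty, which a model with finitely many lags does not have.

\section{Localization and delocalization}
\label{sec:main}

We work on the grid $V = \{1,\ldots,N\}^m$, so $d = N^m$.
A \emph{short-range model} is a positive semidefinite matrix $\Sig$ indexed by $\Z^m$, with unit diagonal, such that $|\Sig_{ij}| \le a e^{-|i-j|/a}$ for some $a>0$.
It need not be stationary.
The data are drawn from its restriction to $V$.
The penalty is
\begin{equation}
\label{eq:penalty}
    \Th_{ij} = \frac{n}{\beta} \, \theta(|i-j|) \quad (i \ne j),
    \qquad \text{with} \quad \sum_{z \in \Z^m \setminus \{0\}} \frac{1}{\theta(|z|)} < \infty,
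\end{equation}
where $\beta > 0$ and $\theta \colon [1,\infty) \to [1,\infty]$ is nondecreasing with $\theta(1) = 1$.
We fix $\Sig$, $\theta$ and $\beta$, and let $N \to \infty$ with $n / \log d \to \infty$.
``With high probability'' means with probability tending to one in this limit.

The scaling \eqref{eq:penalty} holds the associated localization matrix fixed, at $\bm{L}_{ij} \approx \beta / (\beta + \theta(|i-j|))$.
The summability condition makes the Schur product estimator well behaved: with high probability, its entries are $\mathcal{O}(1/\theta(|i-j|))$ and its spectral norm is bounded independently of $d$.

\subsection{Spurious long-range order}

\begin{theorem}
\label{thm:order}
Consider the condition
\begin{equation}
\label{eq:criterion}
    m \ge 3 \qquad \text{and} \qquad \sum_{z \ne 0} \frac{|z|^2}{\theta(|z|)} < \infty.
\end{equation}
\begin{itemize}
\item[(a)] Suppose \eqref{eq:criterion} holds.
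There is a constant $a_0$, depending only on $m$ and $\theta$, such that for every $\beta \ge 16 a_0^2$ there is an $\epsilon > 0$ with the following property.
For every short-range model with $\Sig_{ij} \ge 1 - \epsilon$ whenever $i \sim j$, with high probability,
\[
    \min_{i,j \in V} \QC_{ij} \ge 1 - \frac{a_0}{\sqrt{\beta}} \ge \frac34 .
\]
\item[(b)] Suppose \eqref{eq:criterion} fails.
Then $d^{-2} \sum_{i,j} \QC_{ij}^2 \to 0$ in probability, for every $\beta$ and every short-range model.
\end{itemize}
\end{theorem}

The hypothesis of part (a) is met by Gaussian, Laplacian and compactly supported kernels with a sufficiently long, fixed length scale.
The relative error $\lVert \QC - \Sig \rVert_{\rm F} / \lVert \Sig \rVert_{\rm F}$, which is the measure used in \cite{WM23}, is then of order $\sqrt{d}$.
The same measure is $\mathcal{O}(\sqrt{d/n})$ for the sample covariance and $\mathcal{O}(1)$ for the Schur product estimator.
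Part (a) comes from a deterministic statement, Proposition~\ref{prop:order}, that holds for every $n$ and $d$.

Equation \eqref{eq:network} suggests why steep penalties are the dangerous ones.
Strong local correlations call for positive local couplings, and in three dimensions these transmit correlation across the whole domain.
Distant pairs then overshoot their sample correlations and respond with negative couplings.
A steep penalty suppresses this correction.

\subsection{Which power laws are safe?}

Theorem~\ref{thm:order}(b) only controls the average correlation.
For power laws, we can determine when the QC estimator decays as fast as the associated localization matrix.

\begin{theorem}
\label{thm:power}
Let $\theta(t) = t^p$ with $p > m$.
\begin{itemize}
\item[(a)] If $m \le 2$ or $p \le 4$, then for every $\beta$ and every short-range model there is a constant $a_1$ such that, with high probability,
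\[
    |\QC_{ij}| \le a_1 (1 + |i-j|)^{-p} \qquad \text{for all } i,j \in V.
\]
\item[(b)] If $m \ge 3$ and $p > 4$, then for every sufficiently large $\beta$ there is a stationary model of finite range for which $\lVert \QC \rVert \to \infty$ in probability.
In particular, the bound in (a) fails.
\end{itemize}
\end{theorem}

Together, the two theorems give the following phase diagram for exponents $p>m$.
\begin{center}
\begin{tabular}{lccc}
\hline
 & always localizes & norm can diverge, but & long-range order \\
 & & no long-range order & can occur \\
\hline
$m \le 2$ & all $p$ & --- & --- \\
$m = 3$ & $3 < p \le 4$ & $4 < p \le 5$ & $p > 5$ \\
$m \ge 4$ & --- & $m < p \le m+2$ & $p > m+2$ \\
\hline
\end{tabular}
\end{center}

\section{An exactly solvable illustration}
\label{sec:example}

The constants in Theorem~\ref{thm:order} are far from sharp.
To show that the transition occurs at ordinary parameter values, we solve one case exactly.

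Let $m \ge 3$, and define the symbol and Green's function of the lattice Laplacian,
\begin{equation}
\label{eq:green}
    \lambda(\xi) = \sum_{|z|=1} (1 - \cos z \cdot \xi), \qquad
    G(z) = \int \frac{\cos z \cdot \xi}{\lambda(\xi)} \, d\xi, \qquad g = G(0).
\end{equation}
Then $G(z) = g - 1/(2m)$ for $|z| = 1$, and $\pi_m = 1 - 1/(2mg)$ is the probability that a simple random walk returns to its starting point.
For $m = 3$, we have $g = 0.2527\ldots$ and $\pi_3 = 0.3405\ldots$ \cite{W39}.

\begin{theorem}
\label{thm:polya}
On the periodic grid $(\Z / N\Z)^m$ with $m \ge 3$, suppose the true variances equal one and the true nearest-neighbor correlations converge uniformly to $r \in (0,1)$.
Let $\Th_{ij} = n \tau_N$ for $i \sim j$, where $0 \le \tau_N \to \tau < \infty$, and let $\Th_{ij} = \infty$ for all other $i \ne j$.
Let $N \to \infty$ with $n/\log d \to \infty$, and take $i - j$ in the cube $(-N/2,N/2]^m$.
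\begin{itemize}
\item[(a)] If $r < \pi_m + \tau g$, there is a constant $a_2$ such that, with high probability, $|\QC_{ij}| \le a_2 e^{-|i-j|/a_2}$ for all $i,j$.
\item[(b)] If $r > \pi_m + \tau g$, let $J_* > 0$ solve $1 - 1/(2mJ_*) + \tau J_* = r$.
Then $\rho = 1 - g/J_*$ is positive, and
\[
    \max_{i,j} \bigl| \QC_{ij} - \rho - G(i-j)/J_* \bigr| \to 0 \quad \text{in probability.}
\]
\end{itemize}
\end{theorem}

The limiting formula is the classical stationary solution \cite{BK52}.
The content of the theorem is that it survives, entry by entry, when all $(m+1)d$ parameters are fitted separately from a nearly logarithmic number of samples.
This is delicate in case (b), because the smallest eigenvalue of the fitted precision matrix is of order $1/d$, far below the noise level.
The case $\tau = 0$ includes every fixed nearest-neighbor penalty and also Dempster's maximum likelihood estimator for the lattice graph \cite{D72}.

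The table gives the spurious correlation $\rho$ between arbitrarily distant points for $m=3$.
It uses three-dimensional versions of the two single-scale test models in \cite{WM23}, which have length scale $5$.
The columns are indexed by the localization factor $L = 1/(1+\tau)$ for neighbors.
\begin{center}
\begin{tabular}{lcccc}
\hline
 & $L = 0.25$ & $L = 0.5$ & $L = 0.9$ & $L = 1$ \\
\hline
Laplacian kernel, $r = e^{-1/5}$ & $0$ & $0.23$ & $0.61$ & $0.73$ \\
Gaussian kernel, $r = e^{-1/25}$ & $0$ & $0.35$ & $0.76$ & $0.94$ \\
\hline
\end{tabular}
\end{center}

\section{Properties of the QC estimator}
\label{sec:proofs}

Bernstein's inequality and a union bound give a deterministic sequence $\delta_N \to 0$ such that, with high probability,
\begin{equation}
\label{eq:entrywise}
    \max_{i,j \in V} |\bS_{ij} - \Sig_{ij}| \le \delta_N .
\end{equation}
This is our only use of randomness, and from now on $\bS$ is deterministic and positive semidefinite.
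Under \eqref{eq:penalty} and \eqref{eq:entrywise}, we have $\bR_{ij} = \Sig_{ij} + o(1)$ and $c_{ij} = (1+o(1)) \beta / \theta(|i-j|)$, uniformly in $i,j$.

\subsection{Preliminaries}

\begin{lemma}
\label{lem:basic}
For every correlation matrix $\bR$ and all symmetric weights $c_{ij} \ge 0$, equation \eqref{eq:network} has a unique positive definite solution.
It depends continuously on $\bR$ and on the positive weights, and it satisfies
\begin{equation}
\label{eq:apriori}
    \bK_{ii} = 1 + \sum_{j \ne i} \bJ_{ij} \bC_{ij} \le 1 + \frac14 \sum_{j \ne i} c_{ij},
    \qquad 1 - \bC_{ij} \ge \frac{1}{2\bK_{ii}} \quad (i \ne j).
\end{equation}
Moreover, for all vectors $\bm{f}$ and $\bpsi$,
\begin{equation}
\label{eq:ground}
    (\bm{f} \circ \bpsi)^T \bK (\bm{f} \circ \bpsi)
    = \sum_k f_k^2 \psi_k (\bK \bpsi)_k + \sum_{\{k,l\}} \bJ_{kl} \psi_k \psi_l (f_k - f_l)^2 .
\end{equation}
\end{lemma}

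\begin{proof}
Equation \eqref{eq:network} says that $\bK$ is a stationary point of the strictly concave function
$\log \det \bK - \tr(\bR\bK) - \sum_{i \ne j} \bK_{ij}^2 / (2c_{ij})$,
with $\bK_{ij}$ held at zero when $c_{ij} = 0$.
By Hadamard's inequality, this function is at most
\[
    \sum_i (\log \bK_{ii} - \bK_{ii}) + \sum_{i \ne j} \Bigl( |\bK_{ij}| - \frac{\bK_{ij}^2}{2c_{ij}} \Bigr).
\]
Its superlevel sets are therefore bounded, and the determinant keeps them away from singular matrices.
This holds locally uniformly in the parameters, which gives existence, uniqueness and continuity.

The first part of \eqref{eq:apriori} follows from $(\bK\bC)_{ii} = 1$ and $\bC_{ij}(\bR_{ij} - \bC_{ij}) \le 1/4$.
For the second, $1/\bK_{ii}$ is the variance of variable $i$ given all the others, so it is at most $1 - \bC_{ij}^2 \le 2(1 - \bC_{ij})$.
Identity \eqref{eq:ground}, the usual ground state representation, follows from $2 f_k f_l = f_k^2 + f_l^2 - (f_k - f_l)^2$.
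\end{proof}

The next two propositions assume that, for an even function $\omega \ge 0$ on $\Z^m$,
\begin{equation}
\label{eq:moment}
    c_{ij} \le \beta \, \omega(i-j), \qquad
    A(\ell) := \sum_{|z|_1 > \ell} |z|_1^2 \, \omega(z), \qquad A := A(0) < \infty .
\end{equation}
Write $\cE(\bm{f}) = \sum_{k \sim l} (f_k - f_l)^2$.
Fix a shortest lattice path from $0$ to $z$.
Its translate from $k$ to $k+z$ stays in $V$ whenever its endpoints do, so the Cauchy--Schwarz inequality gives
$\sum_k (f_{k+z} - f_k)^2 \le |z|_1^2 \, \cE(\bm{f})$.
Hence
\begin{equation}
\label{eq:path}
    \sum_{\{k,l\} :\, |k-l|_1 > \ell} 2 c_{kl} (f_k - f_l)^2 \le \beta A(\ell) \, \cE(\bm{f}).
\end{equation}
We also use two standard facts about electrical networks \cite[Ch.~2]{LP16}.
For $m \ge 3$, effective resistances in a cube are bounded: there is a constant $\kappa \ge 1$, depending only on $m$, such that
\begin{equation}
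\label{eq:transient}
    (f_i - f_j)^2 \le \kappa \, \cE(\bm{f}) \qquad \text{for all } i,j \in V \text{ and } \bm{f} \in \mathbb{R}^V .
\end{equation}
For $m \le 2$, the lattice is recurrent: there are finitely supported functions on $\Z^m$ with $f_0 = 1$ and arbitrarily small $\cE(\bm{f})$.

\subsection{Penalties with a finite second moment}

\begin{proposition}
\label{prop:order}
Let $m \ge 3$ and $N \ge 2$.
Assume \eqref{eq:moment}, assume $c_{ij} \ge \beta$ for $i \sim j$, and let $\beta \ge (640 \kappa A)^2$.
There is an $\epsilon > 0$, depending only on $\beta$ and $\omega$, such that
\[
    \min_{i \sim j} \bR_{ij} \ge 1 - \epsilon
    \quad \Longrightarrow \quad
    \min_{i,j \in V} \bC_{ij} \ge 1 - \frac{160 \kappa A}{\sqrt{\beta}} .
\]
\end{proposition}

\begin{proof}
The hypotheses imply $A \ge 2m$.
Choose $\ell \ge 1$ with $\beta A(\ell) \le 1/(32A)$, and set $\epsilon = 1/(4 A \beta \ell^2)$.
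Write $\bD_{kl} = 1 - \bC_{kl}$.
Both $\sqrt{\bD_{kl}}$ and $\sqrt{1 - \bR_{kl}}$ satisfy the triangle inequality, because $\bC$ and $\bR$ are Gram matrices of unit vectors.

\emph{Step 1: nearby couplings are nonnegative.}
By \eqref{eq:apriori}, $\bK_{kk} \le A\beta$, and so $\bD_{kl} \ge 1/(2A\beta)$ for $k \ne l$.
If $0 < |k-l|_1 \le \ell$, then $1 - \bR_{kl} \le \ell^2 \epsilon \le \bD_{kl}/2$.
Therefore
\begin{equation}
\label{eq:positive}
    \bJ_{kl} \ge \frac{c_{kl} \bD_{kl}}{2} \ge 0 \quad (0 < |k-l|_1 \le \ell),
    \qquad
    \bJ_{kl} \ge \frac{\beta \bD_{kl}}{2} \ge \frac{1}{4A} \quad (k \sim l).
\end{equation}

\emph{Step 2: if all entries of $\bC$ are at least $1/2$, then the conclusion holds.}
Fix $i \ne j$, and put $q = 1 - \bC_{ij}^2$, so that $q \ge \bD_{ij} > 0$.
Apply \eqref{eq:ground} with $\psi_k = \bC_{ik}$ and $f_k = \bC_{jk} / \bC_{ik}$.
The left side is $\bC_{jj} = 1$, and $\bK\bpsi$ is the $i$th coordinate vector.
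We obtain
\[
    q = \sum_{\{k,l\}} \bJ_{kl} \psi_k \psi_l (f_k - f_l)^2,
    \qquad f_j - f_i = \frac{q}{\bC_{ij}} \ge q .
\]
Here $1/4 \le \psi_k \psi_l \le 1$.
By \eqref{eq:path} and \eqref{eq:positive}, the pairs with $|k-l|_1 > \ell$ contribute at least
$-\cE(\bm{f})/(32A) \ge -\frac18 \sum_{k \sim l} \bJ_{kl} (f_k - f_l)^2$.
All other terms are nonnegative, so
\begin{equation}
\label{eq:key}
    q \ge \frac18 \sum_{k \sim l} \bJ_{kl} (f_k - f_l)^2 .
\end{equation}
We use this inequality twice.
First, let $i \sim j$ and keep only that edge.
Then $q \ge \beta \bD_{ij} q^2 / 16$, which gives $\bD_{ij} \le 4/\sqrt{\beta}$.
By the triangle inequality, $\bD_{kl} \le 4 |k-l|_1^2 / \sqrt{\beta}$ for all $k,l$.
This improves the bound on the diagonal to
\[
    \bK_{kk} \le 1 + \sum_{l \ne k} c_{kl} \bD_{kl} \le 5 A \sqrt{\beta}.
\]
By \eqref{eq:apriori} and \eqref{eq:positive}, neighbors now have $\bJ_{kl} \ge \beta/(4\bK_{kk}) \ge \sqrt{\beta}/(20A)$.
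Second, let $i \ne j$ be arbitrary.
Then \eqref{eq:key} and \eqref{eq:transient} give $q \ge \sqrt{\beta} \, q^2 / (160 \kappa A)$, so $\bD_{ij} \le q \le 160 \kappa A / \sqrt{\beta} \le 1/4$.

\emph{Step 3: continuation.}
Step 2 shows that $\min_{i,j} \bC_{ij}$ never lies in $[1/2, 3/4)$ under the hypotheses of the proposition.
The hypotheses hold for the data $\bm{1}\bm{1}^T$ and the weights $t c_{ij}$, with $t\beta$ in place of $\beta$, for every $t \ge 1$.
For that problem, \eqref{eq:network} yields
\[
    \sum_{i \ne j} t c_{ij} (1 - \bC_{ij})^2 = \tr\bigl(\bK (\bC - \bm{1}\bm{1}^T)\bigr) \le d .
\]
Thus $\bC \to \bm{1}\bm{1}^T$ as $t \to \infty$, by the triangle inequality.
Decrease $t$ to one, and then move the data along the segment from $\bm{1}\bm{1}^T$ to $\bR$.
The hypotheses hold throughout.
The smallest entry of $\bC$ varies continuously, so it remains at least $3/4$, and Step 2 applies at the endpoint.
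\end{proof}

\begin{proposition}
\label{prop:recurrent}
Let $m \le 2$ and assume \eqref{eq:moment}.
Then $\lVert \bC \rVert$ is bounded by a constant depending only on $\beta A$, for every $N$ and every correlation matrix $\bR$.
\end{proposition}

\begin{proof}
Let $\mu$ be the smallest eigenvalue of $\bK$.
Normalize its eigenvector so that $\psi_i = \max_k |\psi_k| = 1$ at some point $i$.
Fix a finitely supported function on $\Z^m$ with $f_0 = 1$ and $\beta A \, \cE(\bm{f}) \le 1/2$.
Translate it to $i$ and restrict it to $V$.
The Cauchy--Schwarz inequality, \eqref{eq:ground} and \eqref{eq:path} give
\[
    1 = (f_i \psi_i)^2 \le \bC_{ii} \, (\bm{f} \circ \bpsi)^T \bK (\bm{f} \circ \bpsi)
    \le \mu \sum_k f_k^2 + \frac12 .
\]
Hence $\lVert \bC \rVert = 1/\mu \le 2 \sum_k f_k^2$.
\end{proof}

\subsection{Penalties with an infinite second moment}

\begin{proposition}
\label{prop:noorder}
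Assume \eqref{eq:penalty} and \eqref{eq:entrywise} for a short-range model.
If $\sum_{z \ne 0} |z|^2 / \theta(|z|) = \infty$, then $d^{-2} \lVert \bC \rVert_{\rm F}^2 \to 0$.
\end{proposition}

\begin{proof}
Suppose that $d^{-2} \lVert \bC \rVert_{\rm F}^2 \ge \gamma > 0$ along a subsequence.
Extend $\bC$ by zero outside $V$, and set $h_N(z) = d^{-1} \sum_i \bC_{i,i+z}^2 \in [0,1]$.
Along a further subsequence, $h_N$ converges pointwise to some $h$.

Fiedler's inequality states that $\bC \circ \bK \succeq \bI$ \cite[Sec.~7.7]{HJ13}.
The rows of $\bC \circ \bK$ sum to one, so this means
$\sum_{\{i,j\}} \bJ_{ij} \bC_{ij} (f_i - f_j)^2 \ge 0$ for every $\bm{f}$.
Add the inequalities for $f_i = \cos \xi \cdot i$ and $f_i = \sin \xi \cdot i$, and use
$2\bJ_{ij}\bC_{ij} \le c_{ij} (\bR_{ij}^2 - \bC_{ij}^2)$.
After dividing by $d$, dominated convergence gives
\[
    \sum_{z \ne 0} \frac{h(z) (1 - \cos \xi \cdot z)}{\theta(|z|)}
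    \le \sum_{z \ne 0} \frac{a^2 e^{-2|z|/a} (1 - \cos \xi \cdot z)}{\theta(|z|)} = \mathcal{O}(|\xi|^2).
\]
Divide by $|\xi|^2$ and let $\xi \to 0$ along each coordinate axis.
By Fatou's lemma,
\begin{equation}
\label{eq:finite}
    \sum_{z \ne 0} \frac{|z|^2 h(z)}{\theta(|z|)} < \infty .
\end{equation}

On the other hand, let $Q$ be a lattice cube of side $M$.
On $V$, the constant vector is $M^{-m}$ times a sum of at most $(N+M)^m$ indicator vectors of translates of $Q$.
Since $\bC \circ \bC \succeq \bm{0}$, the Cauchy--Schwarz inequality gives
\[
    \gamma d^2 \le \bm{1}^T (\bC \circ \bC) \bm{1} \le M^{-2m} (N+M)^m \, d \sum_{y,y' \in Q} h_N(y-y').
\]
Letting $N \to \infty$, we find $\sum_{|z| \le \sqrt{m} M} h(z) \ge \gamma M^m$.
Since $h \le 1$, there is an $\eta > 0$ such that the annulus $\eta M < |z| \le \sqrt{m} M$ carries at least $\gamma M^m/2$ of this sum, for all large $M$.
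That annulus contributes at least $\gamma \eta^2 M^{m+2} / (2\theta(\sqrt{m} M))$ to \eqref{eq:finite}.
As $M$ runs through the powers of two, the annuli have bounded overlap, so $\sum_M M^{m+2}/\theta(\sqrt{m}M) < \infty$.
Because $\theta$ is nondecreasing, this implies $\sum_{z \ne 0} |z|^2/\theta(|z|) < \infty$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
For large $N$, we have $\beta/2 \le c_{ij}$ for $i \sim j$ and $c_{ij} \le 2\beta/\theta(|i-j|)$ for all $i \ne j$.
For (a), apply Proposition~\ref{prop:order} with $\beta/2$ in place of $\beta$ and $\omega(z) = 4/\theta(|z|)$.
Take $a_0 = 320 \kappa A$, halve $\epsilon$, and note that $\QC_{ij} = \bC_{ij} + o(1)$ uniformly.
For (b), use Proposition~\ref{prop:noorder} if the second moment is infinite.
Otherwise $m \le 2$, and Proposition~\ref{prop:recurrent} gives $\lVert \bC \rVert_{\rm F}^2 = \mathcal{O}(d)$.
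\end{proof}

\subsection{The quartic threshold}

\begin{proposition}
\label{prop:quartic}
Let $\Th_{ij} = n |i-j|^p / \beta$ with $m < p \le 4$, and let $\Sig \succeq \bm{0}$ satisfy $\lVert \Sig \rVert \le \Lambda$.
There are constants $\delta > 0$ and $\Lambda'$, depending only on $m$, $p$, $\beta$ and $\Lambda$, such that $\lVert \QC \rVert \le \Lambda'$ whenever $\bS$ has a positive diagonal and $\max_{i,j} |\bS_{ij} - \Sig_{ij}| \le \delta$.
\end{proposition}

\begin{proof}
Put $s_{ij} = |i-j|^{p/2}$.
Because $p/2 \le 2$, Schoenberg's theorem \cite{S38} says that $\bP_t = (e^{-t s_{ij}})$ is a correlation matrix for every $t \ge 0$.
Let $\alpha = \sum_{z \ne 0} \exp(-|z|^{p/2})$.
The matrix $\bm{Q}$ with diagonal entries $\alpha$ and off-diagonal entries $e^{-s_{ij}}/s_{ij}$ is diagonally dominant, so $\bm{Q} \succeq \bm{0}$.
For $0 < t \le 1$, define
\[
    \bM_t = \int_0^1 \min(u,t) \, \bP_u \, du + t \bm{Q} \succeq \bm{0}.
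\]
Its diagonal entries are at most $(1+\alpha) t$, and its off-diagonal entries are
\[
    \int_0^\infty \min(u,t) \, e^{-u s_{ij}} \, du = \frac{1 - e^{-t s_{ij}}}{|i-j|^p}.
\]
Its row sums are at most $\alpha' = 1 + \alpha + \sum_{z \ne 0} |z|^{-p}$.
Comparing entries with \eqref{eq:qc}, we obtain the identity
\begin{equation}
\label{eq:semigroup}
    \bP_t \circ \QC^{-1} - \QC^{-1} + \beta \, \bM_t \circ \QC = \beta \, \bM_t \circ \bS .
\end{equation}

Set $B = (1+\alpha)\Lambda + 1$, $t_0 = \frac12 e^{-\beta B^2}$ and $\delta = t_0/\alpha'$.
For $t_0 \le t \le 1$, the Schur product theorem and the row sum bound give
\[
    \lVert \bM_t \circ \bS \rVert \le (1+\alpha) t \Lambda + \alpha' \delta \le Bt.
\]
Let $\bpsi$ be a unit eigenvector for the smallest eigenvalue $\mu$ of $\QC^{-1}$.
The matrix $\bm{W}_t = \bP_t \circ \bpsi\bpsi^T$ is positive semidefinite and has trace one.
Hence $\varphi(t) := \tr(\bm{W}_t \QC^{-1}) \ge \mu$, and $\tr(\bm{W}_t \QC) \ge 1/\varphi(t)$ by the Cauchy--Schwarz inequality.
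Evaluating \eqref{eq:semigroup} on $\bpsi$ and dropping the nonnegative term from $\bm{Q}$, we find
\[
    \varphi(t) - \mu + \beta \int_0^1 \frac{\min(u,t)}{\varphi(u)} \, du \le \beta B t,
    \qquad t_0 \le t \le 1 .
\]
Dropping the integral gives $\varphi(t) \le \mu + \beta B t$ on $[t_0,1]$.
Dropping $\varphi(t) - \mu$ instead, at $t = t_0$, gives
\[
    B \ge \int_{t_0}^1 \frac{du}{\mu + \beta B u}
    \ge \frac{1}{\beta B} \log \frac{\beta B}{\mu + \beta B t_0} .
\]
Thus $\mu + \beta B t_0 \ge 2 \beta B t_0$, and $\lVert \QC \rVert = 1/\mu \le 1/(\beta B t_0)$.
\end{proof}

\begin{proposition}
\label{prop:critical}
Let $m \ge 3$, $\theta(t) = t^p$ with $p > \max(4,m)$, and $\beta > 48 m^2 g^2$.
There is a stationary model $\Sig$ of finite range such that \eqref{eq:entrywise} implies $\lVert \bC \rVert \to \infty$.
\end{proposition}

\begin{proof}
We construct an unbounded stationary solution on $\Z^m$ and compare $\bC$ with it.

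\emph{Step 1: a fixed point.}
Since $p > \max(4,m)$, we can choose $q \in (1,2)$ with $m/(p-2) < q < m/2$.
Then $1/\lambda \in L^q$ and $(|z|^{2-p})_{z \ne 0} \in \ell^q$.
Let $\mathcal{B}$ be the set of even real sequences $(b_z)_{z \ne 0}$ with $\lVert b \rVert_* := \sum_z |z|^2 |b_z| \le 1$.
For $b \in \mathcal{B}$, put
\[
    \lambda_b(\xi) = \lambda(\xi) - \sum_{z \ne 0} b_z (1 - \cos z \cdot \xi),
    \qquad G^b_z = \int \frac{\cos z \cdot \xi}{\lambda_b(\xi)} \, d\xi .
\]
The inequality $1 - \cos z \cdot \xi \le |z|^2 \lambda(\xi)/2$ implies
\[
    \frac{\lambda}{2} \le \lambda_b \le \frac{3\lambda}{2} \le 6m, \qquad
    \frac{2g}{3} \le G^b_0 \le 2g, \qquad
    \Bigl| \frac{1}{\lambda_b} - \frac{1}{\lambda_{b'}} \Bigr| \le \frac{2 \lVert b - b' \rVert_*}{\lambda}.
\]
By the Hausdorff--Young inequality, $b \mapsto G^b/(G^b_0)^2$ is a bounded Lipschitz map from $\mathcal{B}$ to $\ell^{q'}$, where $1/q + 1/q' = 1$.
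Let $W_z = \prod_{\nu=1}^m (1 - |z_\nu|/M)_+$ for an integer $M$, and define
\[
    T(b)_z = \beta |z|^{-p} (1 - W_z) \, G^b_z / (G^b_0)^2 .
\]
The $\ell^q$ norm of $|z|^{2-p}(1 - W_z)$ tends to zero as $M \to \infty$.
By H\"older's inequality, $T$ is a contraction of $\mathcal{B}$ into itself for some finite $M$.
Let $b$ be its fixed point.

\emph{Step 2: the model.}
Let $K^0_z$ and $C^0_z$ be the Fourier coefficients of $G^b_0 \lambda_b$ and of its reciprocal.
Thus $C^0_z = G^b_z/G^b_0$.
Define $\Sig_{ij} = \sigma_{i-j}$, where
\[
    \sigma_z = W_z C^0_z + \beta^{-1} G^b_0 \, 1_{\{|z|=1\}} .
\]
This sequence has finite support and $\sigma_0 = 1$.
The Fourier transform of $W$ is a Fej\'er kernel, so the symbol of $\Sig$ is at least $1/(6m G^b_0) - 2m G^b_0/\beta > 0$.
The fixed point equation gives
\begin{equation}
\label{eq:infinite}
    K^0_z = G^b_0 \bigl(b_z - 1_{\{|z|=1\}}\bigr) = \beta |z|^{-p} (C^0_z - \sigma_z), \qquad z \ne 0 .
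\end{equation}

\emph{Step 3: comparison.}
Let $\bK^0 = (K^0_{i-j})_{i,j \in V}$ and $\bC^0 = (C^0_{i-j})_{i,j \in V}$.
Their symbols are reciprocal and positive almost everywhere, so Parseval's identity gives $2 \bm{x}^T \bm{y} \le \bm{x}^T \bC^0 \bm{x} + \bm{y}^T \bK^0 \bm{y}$.
Taking $\bm{y} = (\bK^0)^{-1} \bm{x}$ shows that $\bC^0 \succeq (\bK^0)^{-1}$, and hence
\[
    \tr(\bK \bC^0) + \tr(\bK^0 \bC) \ge \tr\bigl(\bK (\bK^0)^{-1}\bigr) + \tr(\bK^0 \bK^{-1}) \ge 2d .
\]
Also $\tr(\bK^0 \bC^0) = d + o(d)$, because $\sum_z K^0_z C^0_z = 1$ converges absolutely.
Using \eqref{eq:network} and \eqref{eq:infinite}, we conclude that
\[
    \sum_{i \ne j} \frac{\beta (\bC_{ij} - \bC^0_{ij})^2}{|i-j|^p}
    = \tr\bigl((\bK - \bK^0)(\bC - \bC^0)\bigr) + o(d) \le o(d).
\]
It follows that $d^{-1} \sum_i \bC_{i,i+z} \to C^0_z$ for each fixed $z$.
Take a finitely supported unit vector $\bm{v}$, and average the quadratic form of $\bC$ over the translates of $\bm{v}$ that fit in $V$.
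This gives $\liminf \lVert \bC \rVert \ge \sum_{i,j} v_i v_j C^0_{i-j}$.
The right side can be made arbitrarily large, because the symbol $1/(G^b_0 \lambda_b)$ is unbounded near the origin.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Part (b) is Proposition~\ref{prop:critical}.
In part (a), $\lVert \bC \rVert$ is bounded for large $N$: use Proposition~\ref{prop:quartic} if $p \le 4$, and Proposition~\ref{prop:recurrent} if $m \le 2$ and $p > 4$.
By \eqref{eq:network} and \eqref{eq:apriori}, $|\bK_{ij}| = \mathcal{O}((1+|i-j|)^{-p})$.
Jaffard's theorem \cite{J90}, in its norm-controlled form \cite{GK14}, says the following.
If a matrix indexed by $\Z^m$ has entries bounded by $\alpha (1+|i-j|)^{-p}$ with $p > m$, and its inverse has norm at most $\alpha$, then the inverse satisfies the same entrywise bound with a constant depending only on $\alpha$, $p$ and $m$.
Apply this to $\bK$, extended by the identity outside $V$.
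\end{proof}

\subsection{The nearest-neighbor threshold}

\begin{proof}[Proof of Theorem~\ref{thm:polya}]
Let $\mathcal{M}$ be the space of symmetric matrices supported on the diagonal and the edges of the torus, and let $\Pi$ be the entrywise projection onto it.
In this proof, $\bK$ denotes a candidate for $\QC^{-1}$, and $\bK^{\rm off}$ is its off-diagonal part.
By strict concavity, any positive definite $\bK \in \mathcal{M}$ satisfying
\begin{equation}
\label{eq:F}
    F(\bK) := \Pi(\bK^{-1}) - \tau_N \bK^{\rm off} = \Pi(\bS)
\end{equation}
is the unique maximizer, also when $\tau_N = 0$.
We solve \eqref{eq:F} by an inverse function theorem in the maximum norm, with constants independent of $N$.
We begin with part (b).
The function $J \mapsto 1 - 1/(2mJ) + \tau J$ is increasing and equals $\pi_m + \tau g$ at $J = g$, so $J_* > g$ and $\rho > 0$.

\emph{Step 1: coordinates that remove the small eigenvalue.}
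For positive edge weights $\bm{w}$, let $\Lap_{\bm{w}}$ be the weighted graph Laplacian.
For a positive vector $\bpsi$, put
\[
    \bK(\bpsi,\bm{w}) = \diag(\bpsi)^{-1} (\Lap_{\bm{w}} + d^{-1} \bI) \diag(\bpsi)^{-1}.
\]
Then
\begin{equation}
\label{eq:coordinates}
    (\bK(\bpsi,\bm{w})^{-1})_{ij} = \psi_i \psi_j (1 + \bG^{\bm{w}}_{ij}),
\end{equation}
where $\bG^{\bm{w}}$ equals $(\Lap_{\bm{w}} + d^{-1}\bI)^{-1}$ on vectors of mean zero and vanishes on constants.
Our base point is $\bpsi \equiv \sqrt{\rho}$, $\bm{w} \equiv w_0 := \rho J_*$.
At this point we write $\Lap_0$ and $\bG^0$, and
\begin{equation}
\label{eq:torus}
    \bG^0_{ij} = \frac1d \sum_{\xi \ne 0} \frac{\cos \xi \cdot (i-j)}{w_0 \lambda(\xi) + d^{-1}}
    = \frac{G(i-j)}{w_0} + o(1)
\end{equation}
uniformly in $i,j$, where the sum is over the frequencies of the torus.
To see this, cut off the frequencies $|\xi| \le \eta$ smoothly.
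They contribute $\mathcal{O}(\eta^{m-2})$ to both the sum and the integral \eqref{eq:green}, and Poisson summation handles the smooth remainder.
Consequently, $F$ at the base point has diagonal entries $\rho + g/J_* + o(1) = 1 + o(1)$ and edge entries $1 - 1/(2mJ_*) + \tau J_* + o(1) = r + o(1)$.
The base point therefore solves \eqref{eq:F} up to $o(1)$ in the maximum norm.

\emph{Step 2: uniform smoothness.}
On vectors of mean zero,
\[
    \bG^{\bm{w}} = (\bG^0)^{1/2} (\bI + \bm{X})^{-1} (\bG^0)^{1/2},
    \qquad \bm{X} = (\bG^0)^{1/2} (\Lap_{\bm{w}} - \Lap_0) (\bG^0)^{1/2}.
\]
The matrix $\bm{X}$ is linear in $\bm{w} - w_0$, and $\lVert \bm{X} \rVert \le \max_e |w_e - w_0|/w_0$.
The diagonal of $\bG^0$ is bounded.
Hence, in a fixed neighborhood of the base point in the maximum norm, the entries \eqref{eq:coordinates} and their first two derivatives are bounded uniformly in $N$.
The same holds for $(\bpsi,\bm{w}) \mapsto F(\bK(\bpsi,\bm{w}))$.

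\emph{Step 3: convergence of the derivative.}
Let $\mathcal{A}_N$ be the derivative of this last map at the base point.
With one vertex and $m$ edges assigned to each site, $\mathcal{A}_N$ is a convolution with an $(m+1) \times (m+1)$ matrix kernel.
Its local terms converge by \eqref{eq:torus}.
Its nonlocal terms are $\rho$ times
\begin{equation}
\label{eq:kernel}
    \frac{\partial \bG^{\bm{w}}_{ij}}{\partial w_{kl}} = -(\bG^0_{ik} - \bG^0_{il})(\bG^0_{jk} - \bG^0_{jl}),
    \qquad i = j \text{ or } i \sim j .
\end{equation}
Identify the torus with a centered cube in $\Z^m$.
The gradient of $\bG^0_{0 \cdot}$ converges pointwise to the gradient of $G/w_0$, and
\[
    \cE(\bG^0_{0 \cdot}) \le \frac{\bG^0_{00}}{w_0} \to \frac{g}{w_0^2} = \cE(G/w_0).
\]
The gradients therefore converge in $\ell^2$, and the products \eqref{eq:kernel} converge in $\ell^1$.
Thus the kernel of $\mathcal{A}_N$ converges in $\ell^1$ to the kernel of a convolution $\mathcal{A}$ on $\Z^m$.

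\emph{Step 4: the symbol of $\mathcal{A}$ is invertible.}
For $\bH \in \mathcal{M}$, we have $DF(\bK)\bH = -\Pi(\bK^{-1} \bH \bK^{-1}) - \tau_N \bH^{\rm off}$.
Pairing with $\bH$ gives
\begin{equation}
\label{eq:coercive}
    \lVert DF(\bK) \bH \rVert_{\rm F} \ge \lVert \bK \rVert^{-2} \lVert \bH \rVert_{\rm F},
\end{equation}
and $\lVert \bK \rVert$ is bounded at the base point.
A perturbation $(\sqrt{\rho}\,\bm{u}, \dot{\bm{w}})$ of $(\bpsi,\bm{w})$ corresponds to
\[
    \rho \bH = \Lap_{\dot{\bm{w}}} - \diag(\bm{u}) \Lap_0 - \Lap_0 \diag(\bm{u}) - 2d^{-1} \diag(\bm{u}).
\]
Applied to complex plane waves, \eqref{eq:coercive} is an inequality between symbols at the frequencies of the torus.
The symbols converge uniformly, so the inequality passes to the limit at every frequency.
Hence every plane wave $(\sqrt{\rho}\,\bm{u},\dot{\bm{w}})$ on $\Z^m$ annihilated by $\mathcal{A}$ satisfies
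\[
    \Lap_{\dot{\bm{w}}} = \diag(\bm{u}) \Lap_0 + \Lap_0 \diag(\bm{u}).
\]
Applying both sides to the constant vector gives $\Lap_0 \bm{u} = \bm{0}$, so the plane wave $\bm{u}$ is a constant $u$.
The off-diagonal entries then give $\dot{\bm{w}} \equiv 2 w_0 u$.
By \eqref{eq:coordinates} and \eqref{eq:kernel}, the vertex component of the image under $\mathcal{A}$ is
\[
    2 \rho u \Bigl(1 + \frac{g}{w_0}\Bigr) - \rho \cdot 2 w_0 u \cdot \frac{g}{w_0^2} = 2 \rho u .
\]
This must vanish, so $u = 0$ and the plane wave is zero.

\emph{Step 5: conclusion of (b).}
By Wiener's lemma, an $\ell^1$ matrix kernel whose symbol is everywhere invertible has an $\ell^1$ convolution inverse.
Periodizing the inverse of $\mathcal{A}$ and using Step 3, we see that $\mathcal{A}_N^{-1}$ is bounded in the maximum norm, uniformly for large $N$.
By Steps 1 and 2, the map $x \mapsto x - \mathcal{A}_N^{-1}(F(\bK(x)) - \Pi(\bS))$, with $x = (\bpsi,\bm{w})$, is a contraction of a ball of radius $o(1)$ about the base point.
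Its fixed point solves \eqref{eq:F}.
Step 2, \eqref{eq:coordinates} and \eqref{eq:torus} now give $\QC_{ij} = \rho + G(i-j)/J_* + o(1)$ uniformly.

\emph{Step 6: proof of (a).}
For $\mu > 0$, let $g_\mu = \int (\lambda + \mu)^{-1} d\xi$ and $\bK_\mu = g_\mu (\Lap + \mu \bI)$, where $\Lap$ is the unweighted Laplacian.
On $\Z^m$, the inverse of $\bK_\mu$ has unit diagonal and some nearest-neighbor entry $r_\mu$.
The continuous function $r_\mu + \tau g_\mu$ tends to $\pi_m + \tau g$ as $\mu \to 0$ and to zero as $\mu \to \infty$.
Choose $\mu$ so that it equals $r$.
Now use the entries of $\bK$ as coordinates, with base point $\bK_\mu$ on the torus.
The torus inverse is the periodization of an exponentially decaying kernel, so the residual in \eqref{eq:F} is $o(1)$ and the kernel of the derivative converges in $\ell^1$.
Uniform smoothness holds because $\bK_\mu \succeq \mu g_\mu \bI$ and the maximum norm controls the spectral norm on $\mathcal{M}$.
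The limiting symbol is invertible by \eqref{eq:coercive}.
As in Step 5, $\lVert \QC^{-1} - \bK_\mu \rVert \to 0$.
Thus $\bK = \QC^{-1}$ has nearest-neighbor support and spectrum in a fixed compact subset of $(0,\infty)$.
The Neumann series $\QC = \lVert \bK \rVert^{-1} \sum_{k \ge 0} (\bI - \bK/\lVert \bK \rVert)^k$ gives exponential decay.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

A prior under which conditional correlations are local does not ensure that the estimated correlations are local.
For the QC estimator, spurious long-range order is possible exactly when the grid has at least three dimensions and the reciprocal penalty has a finite second moment.
It cannot be detected in one- or two-dimensional test problems with penalties of the form \eqref{eq:penalty}, and it is invisible in the strong-penalty limit that connects the QC and Schur product estimators.

The results suggest a design rule.
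In a Schur product, a taper that falls off faster gives more protection against spurious long-range correlations.
A penalty on the precision matrix must instead leave room for small negative couplings between distant points.
In three dimensions, the power laws with $3 < p \le 4$ leave enough room and are still summable.

Our analysis has limits.
It concerns the MAP estimator and not the full posterior.
Delocalization is a bias that arises when the field is too smooth for the chosen penalty, so we do not claim that every tuning of a steep penalty fails for a given field.
Finally, the probabilistic statements require $n/\log d \to \infty$.
If $n$ is fixed while $d \to \infty$, some neighbors will have negative sample correlations, and we do not know whether long-range order survives them.

\end{document}
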